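# Minimax Policy Gradient Estimation with Approximate Information State

Claude

*Autonomous unpublished manuscript*

***Abstract*— A critic for a partially observable Markov decision process (POMDP) can be helped in two ways. It can be shown the hidden state, or it can be given an approximate information state (AIS) that reproduces the belief with error $\delta$. Sinha and Mahajan [1] found that training an AIS adds little once the state is shown. We ask the converse question: given an AIS, how much is the state still worth? We count the on-policy rollouts needed to estimate the policy gradient with accuracy $\eta$ at effective horizon $T$. For fixed numbers of states and AIS values, $\Theta(\eta^{-2})$ rollouts are needed when the state is shown. We prove that hiding it multiplies this number by $\Theta(1+\min\{T,\delta T/\eta\})$. If the belief error is controlled only in mean square, as in the training loss of [1], the factor is $\Theta(1+\min\{T,(\delta T/\eta)^2\})$. Under the first condition, we also determine the dependence on the number of hidden states up to a logarithm. The lower bounds hold for every estimator, including those that use the entire history. The upper bounds use an actor-critic estimator whose eligibility traces are reset at random.**

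## I. Introduction

### A. Motivation

A policy for a POMDP must act on the history, but it is often trained in a simulator that knows the state. Asymmetric actor-critic methods pass this state to the critic and withhold it from the actor [2], [3]. A different aid is to compress the history into an AIS [4]. Sinha and Mahajan [1] combined the two. They require their AIS to reproduce the belief approximately, and they bound the resulting loss in value. They argue informally that the state lowers the variance of a mini-batch policy gradient. They also report that AIS losses, which help the symmetric algorithm, do not help the asymmetric one.

With exact critics, conditioning on the state cannot lower the variance of the single-sample gradient [5], which suggests that the benefit lies in learning the critic. The closest work to ours is by Lambrechts, Ernst and Mahajan [6], who build on [7]. They compare finite-time upper bounds for two temporal difference algorithms and find an aliasing term only in the symmetric one. Such a comparison leaves open whether a better symmetric algorithm could avoid the cost.

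Other results address different questions. A critic that sees the state and the actor's memory gives an unbiased gradient [8]. State information makes exploration statistically tractable [9], [10]. Efficiency bounds for gradient estimation are known for fully observed models [11], [12]. To our knowledge, no earlier result gives the cost of gradient estimation as a function of the belief error. We therefore ask how accurate an AIS must be to replace the state, and what is lost when it is less accurate.

Theorems 1 and 2 answer this with matching bounds. For fixed numbers of states and AIS values, the state is worth only a constant factor precisely when $\delta=O(\eta/T)$. Above this threshold its worth grows linearly in $\delta$ under the definition of AIS in [1], and quadratically under the training loss of [1]. The growth stops at a factor $T$, where no symmetric method improves on REINFORCE [13] by more than a constant in the worst case.

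Several ingredients are classical. Resetting traces at a recurrent state appears in [14]. Trading bias against variance through the length of a trace appears in [15], [16], and traces that keep only the latest visit appear in [17]. Our use of spanning forests [18] is in the spirit of entrywise perturbation bounds for Markov chains [19]. The new step in the upper bound is to write the bias as the derivative of a bounded rational function of low degree.

### B. Notation

Sets are written in sans serif. The Euclidean norm is $\|\cdot\|$, and $d_{\mathrm{TV}}(\mu,\nu)=\sup_{\mathsf B}|\mu(\mathsf B)-\nu(\mathsf B)|$. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$. Geometric random variables take values in $\{1,2,\dots\}$, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants.

## II. Background

### A. Background on POMDPs and policy gradients

Consider a time-homogeneous POMDP with finite state, observation and action spaces $\mathsf S,\mathsf Y,\mathsf A$ and rewards $R_t=r(S_t,A_t)\in[0,1]$. The discount factor is $\gamma$, and the effective horizon is $T=1/(1-\gamma)$. The history is $H_t=(Y_{1:t},A_{1:t-1})$ and the belief is $b_t=\mathbb P(S_t\in\cdot\mid H_t)$.

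A fixed recurrent generator compresses the history into a finite set $\mathsf Z$:
$$Z_1=\phi_1(Y_1),\qquad Z_{t+1}=\phi(Z_t,A_t,Y_{t+1}).$$
The actor draws $A_t\sim\pi_\theta(\cdot\mid Z_t)$, where $\theta$ has any finite dimension. At the current parameter, let $\psi(z,a)=\nabla_\theta\log\pi_\theta(a\mid z)$ and $\psi_t=\psi(Z_t,A_t)$. We scale $\theta$ so that $\|\psi\|\le1$.

Let $\tau$ be an independent geometric time with mean $T$, and put $G=R_\tau$. The normalized performance and its gradient are
$$J(\theta)=(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}R_t=\mathbb E G,\qquad g=\nabla J(\theta)=\mathbb E\Big[G\sum_{t\le\tau}\psi_t\Big].\tag{1}$$
The scores are martingale differences, so the last integrand has second moment at most $T$. Averaging it over $M$ rollouts gives REINFORCE, whose mean squared error is at most $T/M$.

The pair $(S_t,Z_t)$ is a Markov chain. Let $\tilde V(s,z)\in[0,1]$ be its normalized value function. The value of the history is $V_t=\sum_s b_t(s)\tilde V(s,Z_t)$.

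### B. Background on approximate information states

The AIS of [1, Def. 2] has three properties. Properties (P1) and (P2) ask that the reward and the next AIS be predictable from $(S_t,Z_t,A_t)$. Every recurrent generator satisfies them with zero error, using the true reward and transition kernel. Only (P3), which concerns the belief, is a restriction.

*Definition 1:* For a kernel $\hat P^{\mathsf S}\colon\mathsf Z\to\Delta(\mathsf S)$, let $d_t=d_{\mathrm{TV}}(b_t,\hat P^{\mathsf S}(\cdot\mid Z_t))$. The generator has

1) **uniform error $\delta$** if, for some kernel, $d_t\le\delta$ almost surely for every $t$;
2) **mean-square error $\delta$** if, for some kernel, $\mathbb E d_\tau^2\le\delta^2$.

The first condition is (P3) in total variation. The second corresponds to what is trained. With one-hot states, the last term of the loss [1, Eq. (29)] equals $\mathbb E\|b_t-\hat P^{\mathsf S}(\cdot\mid Z_t)\|^2-\mathbb E\|b_t\|^2$, and for fixed $|\mathsf S|$ the two distances are equivalent.

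## III. Symmetric and asymmetric gradient estimators

### A. The number of rollouts

An *instance* consists of a POMDP, a generator and an actor. Throughout, we consider instances with $|\mathsf S|\le n$ and $|\mathsf Z|\le m$, and we assume
$$n\ge7,\qquad m\ge3,\qquad T\ge2,\qquad 0<\eta\le1/300.$$
The sizes of $\mathsf Y$ and $\mathsf A$ are unrestricted.

An estimator knows the generator, the actor and the numbers $n,m,T,\delta,\eta$, but not the POMDP. It receives $M$ independent infinite rollouts of $\pi_\theta$ and may be randomized. A *symmetric* estimator sees $(Y_t,A_t,R_t)_{t\ge1}$. An *asymmetric* estimator also sees $(S_t)_{t\ge1}$.

*Definition 2:* For a class of instances, $M^{\mathrm{sym}}$ is the least $M$ for which some symmetric estimator satisfies $\mathbb E\|\hat g-g\|^2\le\eta^2$ on the whole class. The number $M^{\mathrm{asym}}$ is defined in the same way for asymmetric estimators.

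### B. Actor-critic with randomly reset traces

Fix a real number $K\ge1$. In each rollout, draw $\tau$, discard everything after it, and *mark* each time independently with probability $1/K$.

For each $z$, list the visits $\{t\le\tau:Z_t=z\}$ and cut the list into *blocks*. A block opens at the first visit and at every later marked visit. For a block $B$, put $\Psi_B=\sum_{t\in B}\psi_t$. If $B$ is not the last block of $z$, call it *closed*, and let $u(B)$ be the time at which the next block of $z$ opens.

The trace $U_z$ is $\Psi_B$ for the last block of $z$, or zero if $z$ is not visited. The critic $\hat v^{(-i)}(z)$ is the average of $G$ over the rollouts other than the $i$th that visit $z$, or zero if there are none. The estimator is
$$\hat g=\frac1M\sum_{i=1}^M\sum_{z\in\mathsf Z}U_z^{(i)}\big(G^{(i)}-\hat v^{(-i)}(z)\big).\tag{2}$$
It reads $T$ steps per rollout on average and does not use $\hat P^{\mathsf S}$.

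Let $E_z$ be the event that $z$ is visited and let $p_z=\mathbb P(E_z)$. We ignore values with $p_z=0$. Put
$$v(z)=\mathbb E[G\mid E_z],\qquad \bar g=\sum_z\mathbb E[U_z(G-v(z))].$$

*Lemma 1:* For every function $f\colon\mathsf Z\to\mathbb R$,
$$g-\sum_z\mathbb E[U_z(G-f(z))]=\mathbb E\sum_{B\text{ closed}}\Psi_B\big(V_{u(B)}-f(Z_{u(B)})\big).\tag{3}$$
Moreover, if $\mathbb E[\|U_z\|^2\mid E_z]\le\Gamma$ for all $z$, then
$$\big(\mathbb E\|\hat g-g\|^2\big)^{1/2}\le\|\bar g-g\|+2m\sqrt{\Gamma/M}.\tag{4}$$

The proof is in Appendix I. By (3), each reset costs a correlation between the discarded scores and the value error. Increasing $K$ gives fewer resets but longer traces.

### C. A benchmark with state information

An asymmetric estimator can index the traces by $(S_t,Z_t)$, for which resets cost nothing. This gives our point of comparison.

*Proposition 1:* For every $\delta\ge0$ and either notion of error,
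$$\frac1{144\eta^2}\le M^{\mathrm{asym}}\le\Big\lceil\frac{4n^2m^2}{\eta^2}\Big\rceil.$$

The upper bound is proved in Appendix I and the lower bound in Appendix III.

## IV. The cost of belief error without state information

### A. Matching bounds for symmetric estimators

The results are stated in terms of
$$x=\delta T/\eta.$$

*Theorem 1:* For the class of instances with uniform error $\delta$,
$$\frac{c}{\eta^2}\big(1+\min\{T,\;x^2,\;xn\}\big)\le M^{\mathrm{sym}}\le\frac{Cm^2}{\eta^2}\big(1+\min\{T,\;x^2,\;xn\log n\}\big).\tag{5}$$
If the number of states is unrestricted, (5) holds with the terms containing $n$ deleted.

*Theorem 2:* For the class of instances with mean-square error $\delta$,
$$\frac{c}{\eta^2}\big(1+\min\{T,x^2\}\big)\le M^{\mathrm{sym}}\le\frac{Cm^3n^2}{\eta^2}\big(1+\min\{T,x^2\}\big).\tag{6}$$

The upper bounds are proved in Appendix II and use either (2) or REINFORCE. The lower bounds are proved in Appendix III. They hold with two actions, three observations and a scalar parameter, even if $\hat P^{\mathsf S}$ is known.

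### B. Benefits of the state compared with those of an AIS

Fix $n$ and $m$. Dividing by the benchmark in Proposition 1 gives the worth of the state.

| Belief error | Order of $M^{\mathrm{sym}}/M^{\mathrm{asym}}$ | Bounded when | Of order $T$ when |
|---|---|---|---|
| Uniform | $1+\min\{T,\delta T/\eta\}$ | $\delta=O(\eta/T)$ | $\delta=\Omega(\eta)$ |
| Mean-square | $1+\min\{T,(\delta T/\eta)^2\}$ | $\delta=O(\eta/T)$ | $\delta=\Omega(\eta/\sqrt T)$ |

Thus the gain in sample efficiency suggested in [1] exists, and no processing of the history can recover it. The two aids are also substitutes. Reducing $\delta$ saves a symmetric learner up to a factor $T$, and saves an asymmetric learner at most a constant. This agrees with the experiments in [1], although a worst-case theorem cannot establish their cause.

The second row shows that a small training loss is a weaker guarantee than (P3). The mean squared belief error can be of order $\eta^2/T$ while REINFORCE remains minimax optimal up to a constant.

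## V. A family of hard POMDPs

In these instances, actions leave a faint imprint on a hidden counter, which affects the observations after a random delay. Choose an integer $L\ge1$, a real $k$ with $L^2\le k\le T/2$, a number $\beta\in(0,1]$ and an index $\iota\in\{0,1\}$. Put
$$q=\frac{\beta k}{T},\qquad\rho=\frac{L^2}{k},\qquad\omega=\frac{\pi}{2L},\qquad\lambda=\frac{1-1/k}{\gamma},\qquad p=\frac{q\gamma(1-\lambda)}{1-q}.$$
Note that $p=\frac\beta T\cdot\frac{1-k/T}{1-\beta k/T}\le\frac1T$. The actions are $\pm1$. There are $4L+3$ states.

1) **Win** and **lose** are absorbing. The reward is $1$ in *win* and $0$ elsewhere. To *stop* means to move to one of these two states.
2) **Idle** persists with probability $\gamma$ and moves to counter position $0$ with probability $p$. Otherwise it stops, with a fair outcome.
3) **Counter positions** are the elements $j\in\mathbb Z/4L\mathbb Z$. Under action $a$, the position is first replaced by $j+a$ with probability $\rho$; call this kernel $P_a$. Then, with probability $1/k$, the process stops and wins with probability $(1+\iota\sin\omega j')/2$, where $j'$ is the updated position.

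Let $\bar P=(P_1+P_{-1})/2$, let $e_0$ be the point mass at position $0$, and let $\bar\nu=(1-\lambda)\sum_{i\ge0}\lambda^i e_0\bar P^i$. The initial state is idle with probability $1-q$. Otherwise it is a position drawn from $\bar\nu$.

The observation is *win* or *lose* in those states and *run* elsewhere. The generator is $Z_t=Y_t$. The actor is $\pi_\theta(a\mid z)=(1+\theta a)/2$ at $\theta=0$, so $\psi_t=A_t$. Write $g_\iota$ and $\mathbb E_\iota$ for the gradient and expectation in instance $\iota$.

*Lemma 2:* The two instances have the following properties.

1) Both have uniform error $\beta k/T$. If $L=1$, both have mean-square error $\beta\sqrt{2k}/T$. One kernel $\hat P^{\mathsf S}$ serves for both.
2) The likelihood ratio $\mathcal L$ of one symmetric rollout satisfies $\mathbb E_0\mathcal L^2\le1+5\beta^2L^2/k$.
3) $g_0=0$ and $g_1\ge\beta L/96$.

The proof is in Appendix III. For a fixed gradient, a longer delay $k$ makes the instances harder to distinguish but increases the belief error. A larger counter produces the same gradient with a smaller uniform error.

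## VI. Conclusions

For fixed numbers of states and AIS values, we determined up to constants what the hidden state is worth for on-policy gradient estimation. The answer depends on the belief error through $\delta T/\eta$, with different exponents for the definition and the training loss of [1].

A factor $\log n$ remains open in Theorem 1. We have not optimized the dependence on $m$, or on $n$ in Theorem 2. The generator is fixed and finite, and $K$ is chosen using $\delta$. The lower bounds concern a batch drawn from the current policy, as in [1, Sec. III-C]. They do not constrain methods, such as finite differences, that change the policy between rollouts.

## Appendix I: Proof of Lemma 1 and the upper bound in Proposition 1

Let $\mathcal H_t$ be generated by $H_t$, the marks up to time $t$, and $\min\{\tau,t\}$. Let $\mathcal F_t$ also include $S_{1:t}$. Then $\mathbb E[\psi_t\mid\mathcal F_t]=0$. Since $\tau$ is memoryless, on $\{\tau\ge t\}$ we have
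$$\mathbb E[G\mid\mathcal F_t]=\tilde V(S_t,Z_t),\qquad\mathbb E[G\mid\mathcal H_t]=V_t.\tag{7}$$
All sums below are absolutely integrable because $\tau$ has a geometric tail.

Subtracting a baseline in (1) gives $g=\mathbb E\sum_{t\le\tau}\psi_t(G-f(Z_t))$. Group this sum by blocks. The last blocks give the sum on the left of (3). For each $u$, the event that some block has $u(B)=u$ belongs to $\mathcal H_u$, and on it $\Psi_B$ is $\mathcal H_u$-measurable. By (7), we may replace $G$ by $V_u$ in that term. This proves (3).

For (4), the contribution of $z$ to $\hat g-\bar g$ is
$$\Big(\frac1M\sum_iU_z^{(i)}(G^{(i)}-v(z))-\mathbb E[U_z(G-v(z))]\Big)+\frac1M\sum_iU_z^{(i)}\big(v(z)-\hat v^{(-i)}(z)\big).$$
The first term has $L^2$ norm at most $\sqrt{\Gamma/M}$. Let $N'\sim\mathrm{Bin}(M-1,p_z)$ count the rollouts averaged in $\hat v^{(-i)}(z)$. Given $N'$, its mean squared error is at most $1$ if $N'=0$ and at most $1/(4N')$ otherwise. Hence
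$$\mathbb E\big(v(z)-\hat v^{(-i)}(z)\big)^2\le\mathbb E\frac1{1+N'}\le\frac1{Mp_z}.$$
This error is independent of $U_z^{(i)}$, and $\mathbb E\|U_z\|^2\le p_z\Gamma$. By Minkowski's inequality, the second term also has $L^2$ norm at most $\sqrt{\Gamma/M}$. Summing over $z$ proves (4).

For Proposition 1, repeat the argument with $(S_t,Z_t)$ in place of $Z_t$, with $\mathcal F_t$ in place of $\mathcal H_t$, and with $K=1$. Applying (7) at first visits gives $v=\tilde V$, so the right side of (3) vanishes for $f=v$. Each block is a single visit, so $\Gamma=1$. The root mean squared error is therefore at most $2nm/\sqrt M$. ∎

## Appendix II: Proof of the upper bounds in Theorems 1 and 2

By (4), if $\|\bar g-g\|\le\eta/2$, then
$$M^{\mathrm{sym}}\le\lceil16m^2\Gamma/\eta^2\rceil.\tag{8}$$
REINFORCE always gives $M^{\mathrm{sym}}\le\lceil T/\eta^2\rceil$. We will also use
$$\mathbb E\sum_B\|\Psi_B\|^2\le T,\qquad\mathbb E\,\#\{\text{closed blocks}\}\le T/K.\tag{9}$$
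For the first inequality, the event that $t<t'$ lie in one block belongs to $\mathcal H_{t'}$, so the cross terms vanish. For the second, the times $u(B)$ are distinct marked times not exceeding $\tau$.

Put $v^\circ(z)=\sum_s\hat P^{\mathsf S}(s\mid z)\tilde V(s,z)$, so that $|V_t-v^\circ(Z_t)|\le d_t$. By (7), $v(z)$ is the mean of $V_t$ at the first visit to $z$, given $E_z$. Under uniform error $\delta$, it follows that
$$|V_t-v(Z_t)|\le2\delta.\tag{10}$$

### A. The term $x^2$ in Theorem 1

*Lemma 3:* Under uniform error $\delta$, one may take $\Gamma=6K+8(1+\delta T)^2$.

*Proof:* Work conditionally on $E_z$. Let $t_1<\dots<t_N$ be the visits to $z$. Memorylessness gives $\mu:=\mathbb EN\le T$. Put $\psi^{(j)}=\psi_{t_j}$ for $1\le j\le N$ and $\psi^{(j)}=0$ for all other integers $j$. Fix an integer $\ell\ge1$ and let $W_j=\sum_{i=j-\ell}^{j-1}\psi^{(i)}$. The $\psi^{(i)}$ are martingale differences, so $\sum_j\mathbb E\|W_j\|^2\le\ell\mu$.

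Let $\kappa=1+\lfloor\delta T\rfloor$. On $\{1\le j\le N\}$, define $a_j=\mathbb P(N<j+\kappa\mid\mathcal H_{t_j})$. By the Markov property, $a_j$ is the $b_{t_j}$-average of a function $\mathsf S\to[0,1]$ that does not depend on $j$. So there is a constant $a_*\ge0$ with $a_*\le a_j\le a_*+2\delta$. Moreover,
$$a_*\mu\le\mathbb E\sum_{j=1}^Na_j=\mathbb E\min\{N,\kappa\}\le\kappa.$$
Therefore
$$\mathbb E\sum_{j=N-\kappa+1}^{N}\|W_j\|^2\overset{(a)}=\mathbb E\sum_{j=1}^Na_j\|W_j\|^2\le(a_*+2\delta)\ell\mu\overset{(b)}\le3\kappa\ell,$$
where (a) holds because $W_j$ is $\mathcal H_{t_j}$-measurable and vanishes for $j\le1$, and (b) uses $\delta\mu\le\kappa$.

Each of the $\kappa$ indices on the left satisfies $\|W_{N+1}-W_j\|\le2\kappa$. Averaging over them gives $\mathbb E\|W_{N+1}\|^2\le6\ell+8\kappa^2$. Finally, $U_z$ has the law of $W_{N+1}$ with $\ell$ an independent geometric variable of mean $K$. ∎

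Apply Cauchy–Schwarz to (3) with $f=v$. By (9) and (10), $\|\bar g-g\|\le2\delta T/\sqrt K$. Choose $K=\max\{1,16x^2\}$. Since $\delta T\le x$, Lemma 3 and (8) give $M^{\mathrm{sym}}\le Cm^2(1+x^2)/\eta^2$. This bound does not involve $n$.

### B. Rational structure of a block

We use the forest formula [18, Ch. 6, Lemma 3.3]. Consider a finite absorbing Markov chain. A *forest* assigns a successor to each transient state without creating a cycle, and its weight is the product of the chosen transition probabilities. The probability of absorption at $o$ from $s$ is the total weight of the forests in which $s$ leads to $o$, divided by the total weight of all forests.

Fix $z$. Define the *exit* $O$ of a block $B$ of $z$ to be $S_{u(B)}$ if $B$ is closed, and $\dagger$ otherwise. Let $\mathbb E_s$ refer to a block that opens in hidden state $s$, and put
$$\Lambda(w)=\prod_{t\in B}(1+\langle w,\psi_t\rangle),\qquad\|w\|<1.$$
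Call a polynomial *admissible* if it is a nonnegative combination of products of at most $n$ factors $1+\langle w,\psi(z,a)\rangle$.

*Lemma 4:* We have $\mathbb E_s\Lambda(w)=1$, and there are admissible polynomials $F$ and $F_{s,o}$ with $F(0)=1$ such that
$$\mathbb E_s[\Lambda(w);O=o]=F_{s,o}(w)/F(w).\tag{11}$$
Furthermore, with no assumption on the belief error,
$$\|\mathbb EU_z\|\le2np_z,\qquad\mathbb E[\|U_z\|^2\mid E_z]\le K+6n^2.\tag{12}$$

*Proof:* After action $a$ at $(s,z)$, the next visit to $z$ is unmarked with some state $s'$, is marked with some state $s'$, or does not occur by time $\tau$. Let $Q(s,a,\cdot)$ be the law of this outcome. Treat the first kind as transient and the other two as absorbing. The rows
$$\sum_a\pi_\theta(a\mid z)\big(1+\langle w,\psi(z,a)\rangle\big)Q(s,a,\cdot)$$
are probability vectors because the score has mean zero. Each gives mass at least $1-\gamma$ to $\dagger$. The left side of (11) is an absorption probability of this chain, which has at most $n$ transient states. Thus $\mathbb E_s\Lambda(w)=1$, and the forest formula gives (11) after normalization.

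An admissible polynomial $P$ satisfies $\|\nabla P(0)\|\le nP(0)$ and $|\Delta P(0)|\le n^2P(0)$, where $\Delta$ is now the Laplacian. Let $h=F_{s,\dagger}/F$. Differentiating $hF=F_{s,\dagger}$ once and twice gives
$$\|\nabla h(0)\|\le2nh(0),\qquad|\Delta h(0)|\le6n^2h(0).$$
Since $|B|$ has a geometric tail, we may differentiate (11) under the expectation:
$$\nabla h(0)=\mathbb E_s[\Psi_B;O=\dagger],\qquad\Delta h(0)=\mathbb E_s\Big[\|\Psi_B\|^2-\sum_{t\in B}\|\psi_t\|^2;\,O=\dagger\Big].$$
Now sum over the opening times of blocks, using the Markov property. Exactly one block has exit $\dagger$ on $E_z$, so the terms $h(0)$ have expected sum $p_z$. Given $E_z$, the last block has mean length at most $K$. This proves (12). ∎

### C. The term $xn\log n$ in Theorem 1

The next lemma is a variant of the Markov–Bernstein inequality for the weight $e^{-|y|}$ [20].

*Lemma 5:* Let $P$ be a real polynomial of degree at most $n$, where $n\ge7$. If $|P(y)|\le e^{n|y|}$ on $[-1,1]$, then $|P'(0)|\le e^3n\log n$.

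*Proof:* Put $h(\varphi)=P(\sin\varphi)$. On the real line, $\log|h(s)|\le n\min\{|s|,1\}$. The function $e^{\mathrm in\varphi}h(\varphi)$ is bounded and analytic in the upper half-plane. For $b>0$, Poisson's inequality gives
$$\begin{aligned}\log|h(a+\mathrm ib)|&\le nb+\frac{nb}\pi\int_{\mathbb R}\frac{\min\{|s|,1\}}{(s-a)^2+b^2}\,ds\\&\le nb+n|a|+\frac{nb}\pi\big(\log(1+b^{-2})+2\big),\end{aligned}$$
where the second step uses $\min\{|s|,1\}\le|a|+\min\{|s-a|,1\}$.

Let $r_0=1/(n\log n)$. The last expression increases in $b$ on $(0,r_0]$, and $1+r_0^{-2}\le n^4$. For $|a|,b\le r_0$ it is therefore at most $(2+2/\pi)/\log n+4/\pi<3$. By conjugation and continuity, $|h|\le e^3$ on the disc $|\varphi|\le r_0$. Cauchy's estimate gives $|P'(0)|=|h'(0)|\le e^3/r_0$. ∎

Assume uniform error $\delta$. Condition on $\mathcal H_t$, on the event that a block $B$ of $z$ opens at time $t$. For a unit vector $w$ and $|y|<1$, define
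$$f(y)=\mathbb E\big[\Lambda(yw)(V_{u(B)}-v(z));\,B\text{ closed}\bigm|\mathcal H_t\big].$$
The weight $\Lambda$ is nonnegative with mean one, so (10) gives $|f(y)|\le2\delta$.

On $\{u(B)=u\}$ the weight is $\mathcal H_u$-measurable, so we may replace $V_u$ by $\tilde V(S_u,z)$. By (11), $f(y)=P(y)/F(yw)$, where
$$P(y)=\sum_{s,s'}b_t(s)\big(\tilde V(s',z)-v(z)\big)F_{s,s'}(yw).$$
This polynomial has degree at most $n$. Since $F(yw)\le(1+|y|)^n$, it satisfies $|P(y)|\le2\delta e^{n|y|}$ on $[-1,1]$. By Lemma 5,
$$|f'(0)|\le|P'(0)|+n|f(0)|\le42\,\delta n\log n.$$

On the other hand, $f'(0)$ is the inner product of $w$ with the conditional contribution of $B$ to (3), for the baseline $v$. The direction $w$ was arbitrary, and by (9) there are at most $m+T/K$ blocks on average. Hence
$$\|\bar g-g\|\le42\,\delta n\log n\,(m+T/K).$$

We may assume $x\ge n\log n$, since otherwise Part A gives a bound at least as good. Choose $K=168\,xn\log n$, so that $K\ge n^2$. If $K\le T/m$, the bias is at most $\eta/2$, and (8) and (12) give $M^{\mathrm{sym}}\le Cm^2K/\eta^2$. If $K>T/m$, REINFORCE gives the same bound. This completes the upper bound in (5). ∎

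### D. The upper bound in Theorem 2

Mean-square error $\delta$ means that $\mathbb E\sum_{t\le\tau}d_t^2\le T\delta^2$. For $K\le T$,
$$\begin{aligned}\|\bar g-g\|&\overset{(a)}\le\mathbb E\sum_{B\text{ closed}}\|\Psi_B\|\,d_{u(B)}+\sum_z\|\mathbb EU_z\|\,|v(z)-v^\circ(z)|\\&\overset{(b)}\le\frac{\delta T}{\sqrt K}+2n\,\mathbb E\sum_{t\text{ a first visit}}d_t\\&\overset{(c)}\le\frac{\delta T}{\sqrt K}+2n\delta\sqrt{mT}\le\frac{3n\sqrt m\,\delta T}{\sqrt K}.\end{aligned}$$
Here (a) is (3) with $f=v^\circ$. Step (b) uses Cauchy–Schwarz, (9) and the independence of the marks for the first term, and (12) for the second. Step (c) uses Cauchy–Schwarz and the fact that there are at most $m$ first visits.

Choose $K=\max\{1,36mn^2x^2\}$. If $K\le T$, use (8) and (12). Otherwise use REINFORCE. In both cases $M^{\mathrm{sym}}\le Cm^3n^2(1+x^2)/\eta^2$. Taking the minimum with the REINFORCE bound gives the upper bound in (6). ∎

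## Appendix III: Proof of the lower bounds

### A. Proof of Lemma 2

Put $\alpha_0=1-\rho+\rho\cos\omega$ and $\alpha_1=\rho\sin\omega$. The constraints on the parameters give $\alpha_0\ge0$ and
$$\frac1{2k}\le1-\lambda\le\frac1k,\qquad1-\alpha_0\le\frac3{2k},\qquad\frac Lk\le\alpha_1\le\frac{\pi L}{2k}.\tag{13}$$

*Beliefs.* Suppose that the belief puts mass $1-q$ on idle and $q\nu_t$ on the counter, as it does at $t=1$ with $\nu_1=\bar\nu$. After action $A_t$, the surviving mass is $\gamma(1-q)$ on idle and
$$q(1-1/k)\nu_tP_{A_t}+(1-q)p\,e_0=\gamma q\,\nu_{t+1},\qquad\nu_{t+1}:=\lambda\nu_tP_{A_t}+(1-\lambda)e_0,$$
on the counter. So the belief keeps this form while the process runs. The survival probability is always $\gamma$. Hence the last running time $\zeta$ is geometric with mean $T$ and independent of the actions.

Take $\hat P^{\mathsf S}(\cdot\mid\text{run})$ to be the initial law, and use point masses for win and lose. Then $d_t\le q\,d_{\mathrm{TV}}(\nu_t,\bar\nu)\le q$, which is the uniform bound. Next,
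$$\nu_{t+1}-\bar\nu=\lambda(\nu_t-\bar\nu)\bar P+\lambda\nu_t(P_{A_t}-\bar P).$$
The last term is a martingale difference of norm at most $\rho$, and $\bar P$ does not increase the Euclidean norm. Thus $\mathbb E\|\nu_t-\bar\nu\|^2\le\rho^2/(1-\lambda)$. For $L=1$ this is at most $2/k$, and on four points total variation is at most the Euclidean distance. This proves part 1.

*Likelihood ratio.* Let $\xi_t=\sum_j\nu_t(j)e^{\mathrm i\omega j}$. Then $|\xi_t|\le1$ and
$$\xi_{t+1}=\lambda(\alpha_0+\mathrm i\alpha_1A_t)\xi_t+1-\lambda,\qquad\mathbb E\xi_t=\xi_1=\frac{1-\lambda}{1-\lambda\alpha_0}\ge\frac14.$$
Code the outcome as $X=1$ for win and $X=-1$ for lose. Given the actions and $\zeta=t$, the stop comes from the counter with probability $(q/k)/(1/T)=\beta$. The conditional mean of $X$ is therefore $\iota\beta o_t$, where
$$o_t=\operatorname{Im}\big[(\alpha_0+\mathrm i\alpha_1A_t)\xi_t\big]=\alpha_1\sum_{s\le t}(\lambda\alpha_0)^{t-s}A_s\operatorname{Re}\xi_s.\tag{14}$$
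The second equality follows from $\operatorname{Im}\xi_{t+1}=\lambda o_t$ and $\operatorname{Im}\xi_1=0$.

A symmetric rollout is determined by the actions, $\zeta$ and $X$, so $\mathcal L=1+\beta Xo_\zeta$. The terms in (14) are orthogonal, and (13) gives $\mathbb Eo_t^2\le\alpha_1^2/(1-\lambda)\le5L^2/k$. This proves part 2.

*Gradient.* We have $J(\theta)=\frac12\mathbb E^{\pi_\theta}[\gamma^\zeta(1+\iota\beta o_\zeta)]$, and the law of $\zeta$ does not depend on $\theta$. So $g_0=0$. By (14),
$$\mathbb E\Big[o_t\sum_{s\le t}A_s\Big]=\alpha_1\xi_1\sum_{i=0}^{t-1}(\lambda\alpha_0)^i.$$
Multiplying by $\frac\beta2\gamma^t\,\mathbb P(\zeta=t)$ and summing over $t$ gives
$$g_1=\frac\beta2\,\alpha_1\xi_1\,\frac{\gamma}{1+\gamma}\,\frac1{1-\gamma^2\lambda\alpha_0}\ge\frac\beta2\cdot\frac Lk\cdot\frac14\cdot\frac13\cdot\frac k4=\frac{\beta L}{96}.$$
Here we used $1-\gamma^2\lambda\alpha_0\le2/T+1/k+3/(2k)\le4/k$. This proves part 3. ∎

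### B. Choice of the parameters

We use the two-point argument of [21]. Suppose two instances share their generator and actor, have scalar gradients $g_0=0$ and $g_1\ge3\eta$, and satisfy $\mathbb E_0\mathcal L^2\le1+\chi$. If an estimator has mean squared error at most $\eta^2$ on both, then Cauchy–Schwarz gives
$$2\eta\le\mathbb E_1\hat g=\mathbb E_0\Big[\hat g\prod_{i=1}^M\mathcal L^{(i)}\Big]\le\eta\,(1+\chi)^{M/2},\qquad\text{so}\quad M\ge1/\chi.\tag{15}$$

First take a fully observed instance, with the actor of Sec. V, that stops after one step and wins with probability $(1+12\iota\eta A_1)/2$. It has three states and zero belief error. Here $g_0=0$, $g_1=6\gamma\eta\ge3\eta$ and $\chi=144\eta^2$. So every estimator, symmetric or not, needs $M\ge1/(144\eta^2)$. This completes Proposition 1. It also proves the lower bounds in (5) and (6) when $x\le600$.

Now let $y=x/300\ge2$. Use the instances of Sec. V with $\beta=300\eta/L$. By Lemma 2 and (15),
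$$M^{\mathrm{sym}}\ge\frac{k}{5\cdot300^2\,\eta^2}\tag{16}$$
whenever both instances belong to the class.

For Theorem 1, choose
$$L=\Big\lfloor\min\Big\{\frac{n-3}4,\;y,\;\sqrt{T/2}\Big\}\Big\rfloor,\qquad k=\min\{Ly,\;T/2\},$$
omitting the first entry if $n$ is unrestricted. Then $1\le L^2\le k\le T/2$ and $4L+3\le n$. The uniform error is at most $300\eta k/(LT)\le\delta$. Since $L\ge\frac12\min\{n/7,y,\sqrt{T/2}\}$ and $y\sqrt{T/2}\ge\min\{y^2,T/2\}$, we have $k\ge c\min\{T,x^2,xn\}$. Together with $k\ge1$, (16) gives the lower bound in (5).

For Theorem 2, choose $L=1$ and $k=\min\{y^2,T\}/2\ge1$. The instances have seven states and mean-square error at most $300\eta\sqrt{2k}/T\le\delta$. Now (16) gives the lower bound in (6). ∎
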